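\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator{\av}{av}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\re}{Re}
\newcommand{\E}{\mathbb{E}}
\newcommand{\hE}{\widehat{\mathbb{E}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\rn}[1]{\lVert #1\rVert_{2,\infty}}

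\title{One-Pass Max-Norm Regularization: Global Guarantees with\\
Near-Optimal Width, Memory and Sample Size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The max-norm is a convex surrogate for matrix rank. Shen, Xu and Li gave an online algorithm for max-norm regularized matrix decomposition that keeps a $p\times d$ basis in memory, and proved asymptotic convergence to a stationary point under two nondegeneracy assumptions. Such a point can be far from optimal. We give a one-pass algorithm with a global, finite-sample guarantee that needs neither assumption. For bounded data and max-norm radius $\tau\ge1$, it stores $\tilde O(pd)$ numbers and, after $n$ samples, returns a basis of width $d$ whose expected loss per entry is within $\tilde O(\tau^2/d+\tau/\sqrt n)$ of the optimum over bases of every width. The dependence on $p$ is logarithmic. Continuing with gradient steps drives the gradient to zero almost surely and preserves the bound. We prove that the width, the memory and the dimension-free sample size are each optimal up to logarithmic factors. The guarantee extends to the penalized problem and to matrix completion.
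\end{abstract}

\section{Introduction}

Let the columns of $Z\in\R^{p\times n}$ be $n$ observations. A standard way to split $Z$ into a low-complexity part $X$ and structured noise $E$ is max-norm regularized matrix decomposition,
\begin{equation}\label{eq:mrmd}
\min_{X,E}\ \frac12\norm{Z-X-E}_F^2+\frac{\lambda_1}{2}\norm{X}_{\max}^2+\lambda_2\sum_{j=1}^n\tilde h(e_j).
\end{equation}
Here $\norm X_{\max}=\min\{\rn L\rn R: X=LR^\top\}$ is the max-norm \cite{SRJ04}, $\rn\cdot$ is the largest Euclidean row norm, and $e_j$ is the $j$th column of $E$. The \emph{standard choices} of the noise penalty $\tilde h(e)$ are $\norm e_1$, $\norm e_2$, $\norm e_2^2$, and the constraint $e=0$.

Shen, Xu and Li \cite{SXL} observed that one may normalize $\rn R\le1$, which decouples the samples. This leads to an expected loss $f(L)$ that depends only on a basis $L\in\R^{p\times d}$, and to an online algorithm with $O(pd)$ memory. Their main theorem is that its iterates converge to a stationary point of $f$. It assumes (A1) i.i.d.\ samples with compact support, (A2) uniformly strongly convex surrogates along the trajectory, and (A3) unique coefficients for each sample.

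That theorem has no rate and does not compare the limit with the optimum of the convex problem. Global optimality is raised in \cite{SXL} on the basis of experiments and left open. In this paper we determine, up to logarithms, how close a one-pass method with this much memory can come to the convex optimum.

\subsection{Contributions}

Let $f^*_\tau$ be the least expected loss over bases of \emph{any} width with $\rn L\le\tau$. In this summary the data lie in $[-1,1]^p$, $\tilde h$ is a standard choice, and $\tau\ge1$.

\textbf{1)} Under (A1) alone, a new one-pass algorithm with $O(pd\log^3(pd))$ memory returns a feasible $\hat L\in\R^{p\times d}$ with
\[
\frac{\E f(\hat L)-f^*_\tau}{p}=O\Big(\frac{\tau^2\log(pd)}{d}+\tau\sqrt{\frac{\log(pd)}{n}}\Big)
\]
(Theorem~\ref{thm:main}). We assume no low-rank model, incoherence, eigenvalue gap or good initialization. Asymptotic stationarity can be obtained in addition (Corollary~\ref{cor:stat}), and the constraint can be replaced by a penalty (Corollary~\ref{cor:pen}).

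\textbf{2)} Error $\varepsilon$ is therefore reached with width $\tilde O(\tau^2/\varepsilon)$, memory $\tilde O(p\tau^2/\varepsilon)$ and $\tilde O(\tau^2/\varepsilon^2)$ samples. For large $p$, each of these three is necessary up to logarithms, even if the other two are unlimited (Theorem~\ref{thm:lower}).

\subsection{Related Works}

The analysis in \cite{SXL} follows online dictionary learning \cite{MBPS10}, an instance of stochastic majorization-minimization \cite{Mai13}. Rates for this family and for stochastic gradient methods were obtained later \cite{Lyu22,AL22}. For nonconvex losses such as $f$, they bound a measure of stationarity. Online robust PCA \cite{FXY13} treats the nuclear norm and has an asymptotic analysis.

Batch methods for the max-norm \cite{LRSST10,Jag11} and low-memory semidefinite solvers \cite{YTFUC,SNS20} access the instance repeatedly. Online matrix prediction by multiplicative weights \cite{HKS12} has global guarantees but keeps a full matrix. For linear objectives under diagonal constraints, second-order critical points of width $d$ are within $O(1/d)$ of the optimum \cite{MMMO17}, and \cite{LMZ27} extends this to further constraints. These landscape results suggest our $1/d$ term. They do not show how to attain it from a stream, or with how many samples. We know of no earlier method that attains the three resource bounds above together.

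We borrow several ideas. Representing a positive semidefinite iterate by Gaussian vectors is the approach of \cite{SNS20}. Running independent copies and discarding each one after it has been read is sketch switching \cite{BJWY20}. Garber \cite{Gar23} relates Oja-type matrix products to multiplicative weights. Bounding a sum of noncommuting matrices through products with a complex parameter is the method behind the multivariate Golden--Thompson inequality \cite{SBT17}, and \cite{PCA26} analyzes online PCA in linear memory by extending the step size to complex values. Our Lemma~\ref{lem:grid} belongs to this line. It uses a fixed set of polylogarithmically many steps, which keeps our search directions exactly Gaussian. The other new ingredients are the row and sample weights that handle the two families of max-norm constraints, and the potential argument built on them.

\subsection{Roadmap}

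Section~\ref{sec:setup} defines the problem and Section~\ref{sec:alg} gives the algorithm. Section~\ref{sec:theory} states the results and outlines the proof. Section~\ref{sec:mc} treats missing entries and Section~\ref{sec:conc} concludes. Full proofs are in the appendix.

\section{Problem Setup}\label{sec:setup}

\noindent\textbf{Notation.}
On $\R^p$ we use the \emph{normalized} inner product $\ip ab=a^\top b/p$, with $|a|^2=\ip aa$ and $\av_i a_i=\frac1p\sum_i a_i$. The norms $\norm\cdot_2$, $\norm\cdot_\infty$, $\norm\cdot_F$ and the operator norm $\norm\cdot$ are the usual ones. The entrywise product is $\circ$ and the conjugate transpose is $\dagger$. The width of a matrix is its number of columns. The letters $c,C$ denote positive absolute constants, and $\tilde O$ hides powers of $\log(pdn)$.

\medskip
Let $\lambda_2>0$, and let $\tilde h:\R^p\to[0,\infty]$ be closed and convex with $\tilde h(0)=0$. Minimizing over the noise gives the Moreau envelope
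\[
\phi(w)=\min_e\ \tfrac12\norm{w-e}_2^2+\lambda_2\tilde h(e).
\]
It is convex, its gradient $\nabla\phi(w)=w-e$ at the minimizing $e$ is $1$-Lipschitz, and $\norm{\nabla\phi(w)}_2^2\le2\phi(w)\le\norm w_2^2$. The loss and expected loss of \cite{SXL} are
\begin{equation}\label{eq:loss}
\ell(z,L)=\min_{\norm r_2\le1}\phi(z-Lr),\qquad f(L)=\E_z\,\ell(z,L).
\end{equation}
If the minimizer $r$ is not unique, we take the one of least norm. Comparison with $r=0$ gives
\begin{equation}\label{eq:resid}
\norm{\nabla\phi(z-Lr)}_2\le\norm z_2 .
\end{equation}
Our benchmark, for $\tau>0$, is
\[
f^*_\tau=\min\{f(L):\ \rn L\le\tau,\ L\text{ of any width}\}.
\]
Since $f(L)$ depends only on $LL^\top$, the minimum is attained at width $p$.

This is the value of a convex problem. Let $\cX$ be the set of maps $z\mapsto Ur(z)$, where $\rn U\le1$ and $r$ is measurable with $\norm{r(z)}_2\le1$. The set $\cX$ is convex: a mixture is represented by the basis $[\sqrt\theta\,U,\sqrt{1-\theta}\,U']$ and the coefficients $(\sqrt\theta\,r,\sqrt{1-\theta}\,r')$. Moreover
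\begin{equation}\label{eq:convex}
f^*_\tau=\min_{x\in\cX}\E\,\phi(z-\tau x(z)).
\end{equation}
If $z$ is uniform on the columns of $Z$, then $nf^*_\tau$ is the optimum of \eqref{eq:mrmd} with the penalty on $X$ replaced by the constraint $\norm X_{\max}\le\tau$.

\medskip
\noindent\textbf{Challenge.}
Stationarity gives no useful bound on $f(L)-f^*_\tau$. Take the choice $e=0$. With probability $1/2$ let $z$ be uniform on the first $d$ coordinate vectors, and otherwise let $z$ be the indicator vector $a$ of the other $p-d$ coordinates. Let $L$ consist of the first $d$ coordinate vectors. At $L$ the coefficients are unique, $\E rr^\top=I/(2d)$ is positive definite, and $\nabla f(L)=0$. Yet $f(L)=(p-d)/4$, whereas the single column $a$ has expected loss $1/4$.

The convex formulation is expensive for a different reason. Storing $LL^\top$ takes $p^2$ numbers, and storing the $\varepsilon^{-2}$ samples needed for error $\varepsilon$ takes $p/\varepsilon^2$. We aim for about $p/\varepsilon$.

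\section{Algorithm}\label{sec:alg}

Algorithm~\ref{alg:main} adds one column to the basis in each round. A single round sees too few samples to find a good column from scratch. We therefore train the candidates for all future columns at once, on every sample. We call these candidates \emph{probes}. A probe influences nothing else until it is read, and it is deleted immediately afterwards.

The inputs are $\tau$, integers $2\le d\le\min\{n,p\}$, and two scale bounds $\kappa,\sigma$ defined in Section~\ref{sec:ass}. Put $\bar\sigma=\sigma/\kappa$, $J=\lceil\log_2(pd)\rceil$, $N=32J^2$, and
\begin{equation}\label{eq:grid}
\cS=\Big\{\zeta=\tfrac12e^{-j/J}e^{2\pi\mathrm il/N}:\ 1\le j\le J,\ 1\le l\le N,\ \re\zeta>0\Big\}.
\end{equation}
A probe is a family $(w_\zeta)_{\zeta\in\cS}$ of vectors in $\mathbb C^p$. The batch size, step size, damping and noise level are
\[
m=\min\{d,\lfloor n/d\rfloor\},\quad
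\gamma=\min\Big\{\frac1{100},\frac1{\bar\sigma}\sqrt{\frac{Jm}{d}}\Big\},\quad
\mu_k=\frac{24}{k+24},\quad
\delta=\frac{\gamma}{|\cS|d^2}.
\]
We write $\hE$ for the average over the current batch.

\begin{algorithm}[t]
\caption{One-Pass Max-Norm Matrix Decomposition}\label{alg:main}
\begin{algorithmic}[1]
\STATE Let $U_1\in\R^{p\times1}$ be all ones. Reserve nine probes for each round, all initially zero.
\FOR{$k=1$ to $d-1$}
\STATE In every remaining probe, set $w_\zeta\leftarrow\sqrt{1-\mu_k}\,w_\zeta+\sqrt\delta\,g$ for each $\zeta$. Every $g$ is fresh, with independent $\mathcal N(0,I/2)$ real and imaginary parts.
\STATE For each of the nine probes of round $k$, compute $\sum_{\zeta\in\cS}2\sqrt{\re\zeta}\,\re w_\zeta$. Call the results $u^{(0)},\dots,u^{(8)}$ and delete these probes.
\STATE Read $m$ new samples. Compute their coefficients and noise for the basis $\tau U_k$, and define $H_k$ by \eqref{eq:xy}--\eqref{eq:M}.
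\STATE In every remaining probe, set $w_\zeta\leftarrow(I-\zeta H_k)^{-1}w_\zeta$ for each $\zeta$. Discard the samples.
\STATE Obtain $U_{k+1}$ by scaling each row of $[U_k,u^{(0)}]$ to unit length.
\ENDFOR
\STATE Return $\hat L=\tau U_d$.
\end{algorithmic}
\end{algorithm}

\subsection{Update the coefficients and noise}

For each sample $z$ we solve the convex problem \eqref{eq:loss} with $L=\tau U_k$. This is the subproblem used in \cite{SXL}. From its solution $(r,e)$ we form
\begin{equation}\label{eq:xy}
x=U_kr,\qquad y=(z-\tau x-e)/\kappa,\qquad b=\ip yx .
\end{equation}
First-order optimality of $r$, tested against the feasible point $0$, gives $b\ge0$.

\subsection{Update the basis}

The vector $u^{(0)}$ becomes the new column. The other eight vectors estimate its likely size in each row and along each residual. They determine a weight $\alpha_i$ for each row, and weights $\beta\ge0$ and $\eta$ for each sample:
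\begin{equation}\label{eq:weights}
\alpha_i=40\min\Big\{1,\frac18\sum_{j=1}^8(u^{(j)}_i)^2\Big\},\qquad
\beta(b+\beta)^2=50\sum_{j=1}^8\ip y{u^{(j)}}^2,\qquad \eta=b+\beta .
\end{equation}
The cubic has exactly one nonnegative root. The probes are trained with
\begin{equation}\label{eq:M}
M_k=\hE\Big[\frac{yy^\top}{p\eta}-\diag(y\circ x)\Big]-\diag(\alpha),\qquad
P_k=I+\gamma M_k,\qquad H_k=I-P_k^{-1}.
\end{equation}
Almost surely $\eta=0$ only when $y=0$, and in that case we read all quotients by $\eta$ as zero. The quadratic form of $M_k$ is a conservative estimate of the gain from appending a column.

We will have $\norm x_\infty,\norm y_\infty\le1$, so $P_k\succeq(1-41\gamma)I\succeq I/2$. Hence
\begin{equation}\label{eq:H}
-I\preceq H_k\prec I .
\end{equation}

\subsection{Memory and Computational Cost}

The basis and the batch occupy $O(pd)$ numbers, and the probes occupy $O(pdJ^3)$. No $p\times p$ matrix is formed. Indeed,
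\[
(I-\zeta H_k)^{-1}=\big((1-\zeta)P_k+\zeta I\big)^{-1}P_k,
\]
and the matrix being inverted is an invertible diagonal matrix plus a matrix of rank at most $m$. By the Woodbury identity, updating all probes for one $\zeta$ costs $O(pm^2+pmd)$. Thus each sample costs one solution of \eqref{eq:loss} and $O(pdJ^3)$ further operations, amortized. As in \cite{SXL}, the analysis assumes exact arithmetic and exact solutions of the subproblems.

\section{Theoretical Analysis and Proof Sketch}\label{sec:theory}

\subsection{Assumptions}\label{sec:ass}

We keep only the first assumption of \cite{SXL}.
\begin{itemize}
\item[(A1)] The samples are i.i.d.\ and have compact support $\mathcal Z$.
\end{itemize}
The algorithm is given $\kappa\ge\tau$ and $0<\sigma\le\kappa$ such that
\[
\norm{\nabla\phi(z-x)}_\infty\le\kappa\quad(z\in\mathcal Z,\ \norm x_\infty\le\tau),
\qquad \sigma^2\ge\min\{\kappa^2,\ \E\norm z_2^2/p\}.
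\]
Such numbers exist by (A1). For every standard choice of $\tilde h$ we have $\norm{\nabla\phi(w)}_\infty\le\norm w_\infty$, so data in $[-1,1]^p$ admit $\kappa=1+\tau$ and $\sigma=1$. For the $\ell_1$ penalty one may take $\kappa=\sigma=\max\{\tau,\lambda_2\}$, however large the corruptions are.

\subsection{Main Results}

\begin{theorem}[Global guarantee in one pass]\label{thm:main}
Under (A1), Algorithm~\ref{alg:main} reads at most $n$ samples, stores $O(pd\log^3(pd))$ numbers, and returns $\hat L\in\R^{p\times d}$ with $\rn{\hat L}=\tau$ and
\begin{equation}\label{eq:main}
\frac{\E f(\hat L)-f^*_\tau}{p}\le C\Big(\frac{\tau\kappa\log(pd)}{d}+\tau\sigma\sqrt{\frac{\log(pd)}{n}}\Big).
\end{equation}
\end{theorem}

If $d\ge2J^3$, running the algorithm at width $\lfloor d/J^3\rfloor$ uses only $O(pd)$ memory, and the first term becomes $\tau\kappa\log^4(pd)/d$.

On an infinite stream we can also obtain stationarity, by the usual stochastic gradient argument (cf.\ \cite{GL13}). Let $G(L)=\E_z[(Lr+e-z)r^\top]$, where $(r,e)$ is optimal for $z$ and $L$. This equals $\nabla f(L)$ wherever $f$ is differentiable, in particular under (A3).

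\begin{corollary}[Stationarity with a global guarantee]\label{cor:stat}
Fix a positive integer $m_0\ge d\,\E\norm z_2^2/(p\tau\kappa)$. Put $L_1=\hat L$ and $L_{t+1}=L_t-\hat G_t$, where $\hat G_t$ is the average of $(L_tr+e-z)r^\top$ over $m_0t^2$ new samples. This uses $O(pd)$ memory. Under (A1), almost surely $G(L_t)\to0$ and $f(L_t)$ converges. The bound \eqref{eq:main} holds with $f(\hat L)$ replaced by any $f(L_t)$ or by $\lim_tf(L_t)$.
\end{corollary}

\begin{remark}
Every accumulation point at which $f$ is differentiable is stationary. This is the form of convergence that the proof in \cite{SXL} establishes, since it passes to a subsequence. We do not claim that the whole sequence has a single limit. As in \cite{SXL}, the iterates $L_t$ are unconstrained. They are bounded for the standard penalties if the analogue $\E_z rr^\top\succeq\beta_1I$ of (A2) holds along the sequence. Indeed, then $\beta_1\norm{L_t}_F^2\le\E_z\norm{L_tr}_2^2$, and $L_tr$ is bounded because $\phi(z-L_tr)\le\phi(z)$ and $\phi$ is coercive.
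\end{remark}

In \cite{SXL}, $\lambda_1$ is fixed and the penalty on $L$ vanishes as $n\to\infty$. The next result covers the scaling $\lambda_1=\lambda np$, in which it persists.

\begin{corollary}[Penalized form]\label{cor:pen}
Let the data lie in $[-1,1]^p$, let $\tilde h$ be a standard choice, and let $0<\lambda\le1$. Put $f^\lambda(L)=f(L)/p+\frac\lambda2\rn L^2$. A one-pass algorithm with $O(pdJ^3)$ memory and $n$ samples returns $\hat L$ of width at most $d$ such that
\[
\E f^\lambda(\hat L)-\min_{L\text{ of any width}}f^\lambda(L)=\tilde O\Big(\frac1{\lambda d}+\frac1{\sqrt{\lambda n}}\Big).
\]
\end{corollary}

\begin{theorem}[Lower bounds]\label{thm:lower}
Take the choice $e=0$, a radius $\tau\ge1$, and distributions on $[-1,1]^p$. Call $(f(L)-f^*_\tau)/p$ the error of $L$.
\begin{enumerate}
\item \emph{Width.} If $\tau^2\le d\le p/4$, then for some distribution every basis of width $d$ has error at least $\tau^2/(32d)$.
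\item \emph{Samples.} Let $n\ge\tau^2$ and $p\ge Cn$. Every estimator that uses $n$ samples and satisfies $\rn{\hat L}\le\tau$ has expected error at least $c\tau/\sqrt n$ for some distribution.
\item \emph{Memory.} Let $k\ge\tau^2$ be an integer and $p\ge Ck$. Suppose that the output of an algorithm satisfies $\rn{\hat L}\le\tau$ and is determined by a final state of $B$ bits and a random seed independent of the data. If its expected error is at most $\tau^2/(32k)$ for every distribution, then $B\ge cpk$.
\end{enumerate}
\end{theorem}

In this setting Theorem~\ref{thm:main} applies with $\kappa=2\tau$ and $\sigma=1$, so it matches all three bounds up to logarithms. Two qualifications apply. Part 2 concerns dimension-free rates and leaves room for faster rates at small $p$. Part 3 counts bits, while the upper bound counts real numbers.

\subsection{Proof Outline}

Rescale the loss by setting $\psi_z(x)=\phi(z-\tau x)/(p\tau\kappa)$. The \emph{residual} at $x$ is $y=\nabla\phi(z-\tau x)/\kappa$, in agreement with \eqref{eq:xy}. Since $\phi$ is convex and $1$-smooth and $\tau\le\kappa$, the residuals $y,y'$ at $x,x'$ satisfy
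\begin{equation}\label{eq:smooth}
\tfrac12|y-y'|^2\le\psi_z(x')-\psi_z(x)+\ip y{x'-x}\le\tfrac12|x'-x|^2 .
\end{equation}
By the choice of $\kappa,\sigma$ and by \eqref{eq:resid},
\begin{equation}\label{eq:ybound}
\norm y_\infty\le1\ \text{ if }\norm x_\infty\le1,\qquad
\E_z|y|^2\le\bar\sigma^2\ \text{ for the residuals in \eqref{eq:xy}}.
\end{equation}
We must bound $\Delta_k=(f(\tau U_k)-f_\tau^*)/(p\tau\kappa)\ge0$. Let $\cF_k$ be generated by the samples of rounds before $k$ and by the Gaussian vectors fed to the probes \emph{reserved for those rounds}. Write $\E_k$ for expectation given $\cF_k$.

\medskip
\noindent\textbf{Stage I.}
We first find the law of the probes. Put $T_k(\zeta)=(I-\zeta H_k)^{-1}$ and $C_{1,\zeta}=0$, and define
\begin{equation}\label{eq:cov}
\tilde C_{k,\zeta}=(1-\mu_k)C_{k,\zeta}+\delta I,\qquad
C_{k+1,\zeta}=T_k(\zeta)\tilde C_{k,\zeta}T_k(\zeta)^\dagger,
\end{equation}
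\[
W_k=\sum_{\zeta\in\cS}2(\re\zeta)\re\tilde C_{k,\zeta},\qquad
\cE_k=\frac1{2\gamma p}\sum_{\zeta\in\cS}\tr C_{k,\zeta}.
\]
These matrices appear only in the analysis. We call $\cE_k$ the energy of the probes.

\begin{proposition}[Law and energy of the probes]\label{prop:law}
Given $\cF_k$, the vectors $u^{(0)},\dots,u^{(8)}$ of round $k$ are i.i.d.\ $\mathcal N(0,W_k)$ and independent of the batch. Moreover,
\[
\cE_{k+1}\le(1-\mu_k)\cE_k+\frac1{2d^2}+\frac1{2p}\tr(M_kW_k).
\]
\end{proposition}

\noindent\textbf{Stage II.}
Next we show that any growth in energy is paid for by a decrease in loss. Let $D_k=\E_k[|\alpha|^2+\hE\beta^2]$.

\begin{proposition}[Descent]\label{prop:descent}
$\displaystyle \E_k\Delta_{k+1}\le\Delta_k-\frac1{2p}\E_k\tr(M_kW_k)-\frac{D_k}{7200}$.
\end{proposition}

\noindent\textbf{Stage III.}
While the gap $\Delta_k$ is large, $H_k$ is positive on average along a fixed optimal solution.

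\begin{proposition}[Comparison with the optimum]\label{prop:compare}
There is a deterministic $\rho\succeq0$ with $\tr\rho=1$ such that, for all $k$,
\[
\Delta_k\le\frac1\gamma\E_k\tr(H_k\rho)+\sqrt{10D_k}+\frac{16\gamma\bar\sigma^2}{m}.
\]
\end{proposition}

\noindent\textbf{Final Stage.}
Stages I and II keep the energy bounded with high probability, and hence bound the products of the $T_k(\zeta)$. The next lemma turns this into a logarithmic bound on the largest eigenvalue of $\sum_kH_k$. Stage III then forces the gap to be small.

\begin{lemma}[Finitely many complex steps]\label{lem:grid}
Let $H_1,\dots,H_K$ be real symmetric matrices of norm at most $1$, and put $T_k(\zeta)=(I-\zeta H_k)^{-1}$. Let $\Gamma\ge1$, and let $\cS$ be as in \eqref{eq:grid} with $2^J\ge K$ and $N\ge2J\log(8\Gamma K)$. If $\norm{T_k(\zeta)\cdots T_j(\zeta)}\le\Gamma$ for all $j\le k$ and $\zeta\in\cS$, then
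\[
\lambda_{\max}(H_1+\dots+H_K)\le7(2+\log\Gamma).
\]
\end{lemma}

\section{Connection to Matrix Completion}\label{sec:mc}

Let the samples be i.i.d.\ pairs $(z,\Omega)$, where $\Omega$ is the set of observed coordinates and $\norm z_\infty\le\tau$. Replace $\phi(z-Lr)$ in \eqref{eq:loss} by $\frac12\norm{\mathcal P_\Omega(z-Lr)}_2^2$, where $\mathcal P_\Omega$ sets the unobserved coordinates to zero. In \eqref{eq:xy}, use $y=\mathcal P_\Omega(z-\tau x)/\kappa$.

The proof of Theorem~\ref{thm:main} uses the loss only through \eqref{eq:smooth} and \eqref{eq:ybound}. These hold with $\kappa=2\tau$ and $\sigma=\tau\sqrt\nu$, where $\nu=\E|\Omega|/p>0$. Hence the max-norm constrained completion objective satisfies
\[
\frac{\E f(\hat L)-f^*_\tau}{p}\le C\tau^2\Big(\frac{\log(pd)}d+\sqrt{\frac{\nu\log(pd)}n}\Big).
\]
The pattern $\Omega$ may be nonuniform and may depend on $z$.

\section{Conclusion}\label{sec:conc}

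One pass with nearly $O(pd)$ memory solves max-norm matrix decomposition globally, to the best worst-case accuracy that the width and sample size allow, up to logarithms. No nondegeneracy assumption is needed. The result is for a new algorithm and makes no claim about the iterates of \cite{SXL}. Our constants are large and we have not run experiments. It remains open whether the logarithmic factors can be removed.

\appendix
\section{Proof Details}

\subsection{Proof for Stage I}

\begin{proof}[Proof of Proposition~\ref{prop:law}]
By induction, $U_k$ and $H_1,\dots,H_{k-1}$ are $\cF_k$-measurable. The Gaussian vectors fed to the probes of round $k$ are independent of $\cF_k$, and each such probe is an $\cF_k$-measurable complex-linear function of its own Gaussian vectors. Given $\cF_k$, its components at the time of reading are therefore independent circular complex Gaussians with covariances $\tilde C_{k,\zeta}$. Their real parts have covariances $\frac12\re\tilde C_{k,\zeta}$. This proves the first claim.

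Fix $\zeta\in\cS$ and put $\theta=2\re\zeta\in(0,1)$. For $t\in[-1,1)$,
\[
\frac1{|1-\zeta t|^2}\le\frac1{1-\theta t}\le1-\theta+\frac\theta{1-t},
\]
where the second step is convexity in $\theta$. By \eqref{eq:H} and $(I-H_k)^{-1}=P_k$, this gives $T_k(\zeta)^\dagger T_k(\zeta)\preceq I+\theta\gamma M_k$. Since $M_k$ is real and symmetric,
\[
\tr C_{k+1,\zeta}\le(1-\mu_k)\tr C_{k,\zeta}+\delta p+\theta\gamma\tr(M_k\re\tilde C_{k,\zeta}).
\]
Sum over $\zeta$ and divide by $2\gamma p$.
\end{proof}

Note that $W_k\succ0$. Also $\norm{T_k(\zeta)}\le2$, so each $W_k$ is bounded by a deterministic constant.

\subsection{Proof for Stage II}

\begin{lemma}\label{lem:scalar}
Let $x,y\in[-1,1]$, $u,v\in\R$, and $x'=(x+uv)/\sqrt{(1+u^2)(1+v^2)}$. Then
\[
2y(x'-x)-(x'-x)^2\ge2yuv-yx(u^2+v^2)-9\min\{u^2,u^4\}-9v^4 .
\]
\end{lemma}

\begin{proof}
Put $q=(u^2+v^2)/2$, $\omega=\min\{q,q^2\}$ and $a=((1+u^2)(1+v^2))^{-1/2}$. Then $|uv|\le q$, $0<a\le1$, and
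\[
1-q\le(1+q)^{-1}\le a\le(1+2q)^{-1/2}\le1-q+\tfrac32q^2 .
\]
It follows that
\[
|x'-x-(uv-xq)|=|(a-1+q)x+(a-1)uv|\le\tfrac32\omega+\omega .
\]
Also $|x'-x|\le2q$, and $|x'|\le1$ by Cauchy--Schwarz, so $(x'-x)^2\le4\omega$. The left side of the claim is thus at least $2y(uv-xq)-9\omega$. Finally, $q\le\max\{u^2,v^2\}$ gives $\omega\le\min\{u^2,u^4\}+v^4$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:descent}]
Condition on $\cF_k$ throughout.

\textbf{Step 1: extending the coefficients.}
Draw an independent test sample $z$ and define $r,x,y,b,\beta,\eta$ for it as in the algorithm. Put $u=u^{(0)}$ and $v=\ip yu/\eta$. The vector $r'=(r,v)/\sqrt{1+v^2}$ has norm at most $1$, and $x'=U_{k+1}r'$ has entries $(x_i+u_iv)/\sqrt{(1+u_i^2)(1+v^2)}$. By \eqref{eq:smooth} and Lemma~\ref{lem:scalar},
\[
2\big(\psi_z(x)-\psi_z(x')\big)\ge2v\ip yu-bv^2-\av_i\big(y_ix_iu_i^2+9\min\{u_i^2,u_i^4\}\big)-9v^4 .
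\]
Let $w_i=(W_k)_{ii}$ and $s=y^\top W_ky/p^2$. The vector $u$ is independent of $z$ and $u^{(1)},\dots,u^{(8)}$, and $\ip yu\sim\mathcal N(0,s)$ given $z$. Averaging over $u$ bounds the right side from below by
\[
\frac s\eta+\frac{\beta s}{\eta^2}-\frac{27s^2}{\eta^4}-\av_i\big(y_ix_iw_i+27\min\{w_i,w_i^2\}\big).
\]
On the other hand, $\frac1p\E_k\tr(M_kW_k)=\E_k[s/\eta-\av_i(y_ix_i+\alpha_i)w_i]$. Since $r$ is optimal for $U_k$ and $r'$ is feasible for $U_{k+1}$,
\begin{multline}\label{eq:surplus}
2(\Delta_k-\E_k\Delta_{k+1})-\frac1p\E_k\tr(M_kW_k)\\
\ge\av_i\big(w_i\E_k\alpha_i-27\min\{w_i,w_i^2\}\big)+\E_k\Big[\frac{\beta s}{\eta^2}-\frac{27s^2}{\eta^4}\Big].
\end{multline}
We bound the two terms using a variable $\chi\sim\chi_8^2/8$. It satisfies $\E\chi=1$, $\E\chi^2=5/4$, $\E\chi^{-2}=8/3$ and $\E|\chi-1|\le1/2$.

\textbf{Step 2: the rows.}
The weight $\alpha_i$ has the law of $40\min\{1,w_i\chi\}$. Since $\E\min\{1,\chi\}=1-\frac12\E|\chi-1|\ge3/4$,
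\[
\E_k\alpha_i\ge30\min\{1,w_i\},\qquad \E_k\alpha_i^2\le2000\min\{w_i,w_i^2\}.
\]
The first term on the right of \eqref{eq:surplus} is therefore at least $\frac3{2000}\E_k|\alpha|^2$.

\textbf{Step 3: the samples.}
Fix $z$. If $y=0$, then $\beta=s=0$ and the contribution is zero. Otherwise $s>0$ and $\beta\eta^2=400s\chi$. Thus $\beta$ increases with $\chi$, while $\beta/\chi=400s/\eta^2$ decreases. If $\beta_0$ is the value at $\chi=1$, then
\[
\beta_0\min\{1,\chi\}\le\beta\le\beta_0\max\{1,\chi\}.
\]
Using $\min\{\chi,1/\chi\}\ge1-|\chi-1|$, we obtain
\[
\E[\beta^2/\chi]\ge\tfrac12\beta_0^2,\qquad
\E[\beta^2/\chi^2]\le\tfrac{11}3\beta_0^2,\qquad
\E\beta^2\le\tfrac94\beta_0^2 .
\]
Since $\beta_0^3\le400s$, these estimates also show that all terms above are integrable. Hence
\[
\E\Big[\frac{\beta s}{\eta^2}-\frac{27s^2}{\eta^4}\Big]
=\frac1{400}\E\Big[\frac{\beta^2}\chi-\frac{27\beta^2}{400\chi^2}\Big]
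\ge\frac{\beta_0^2}{400}\Big(\frac12-\frac{99}{400}\Big)\ge\frac{\E\beta^2}{3600}.
\]
Averaging over $z$ shows that the right side of \eqref{eq:surplus} is at least $D_k/3600$.
\end{proof}

\subsection{Proof for Stage III}

\begin{proof}[Proof of Proposition~\ref{prop:compare}]
Let $\tau U^*$ attain $f^*_\tau$. Appending a column cannot increase $f$, so we may assume that the rows $l_i^*$ of $U^*$ are unit vectors. Put $\rho=U^*U^{*\top}/p$. Let $r^*(z)$ be the optimal coefficients, $x^*=U^*r^*$, and $y^*$ the residual at $x^*$. Condition on $\cF_k$, and let $l_i$ be the rows of $U_k$. Define
\[
\xi_i(z)=y_i\,(r^*-x_il_i^*).
\]

\textbf{Step 1: the mean of $\xi_i$ is controlled by the gap.}
First-order optimality in the convex problem \eqref{eq:convex} gives
\begin{equation}\label{eq:opt}
\E_z\ip{y^*}{x'-x^*}\le0\qquad\text{for all }x'\in\cX .
\end{equation}
Put $a_i=\E_z[y_i^*x_i^*]$ and $c_i=\E_z[y_i^*x_i]$, both in $[-1,1]$, and let $A=\av_i(a_i-c_i)\ge0$. Varying only row $i$ in \eqref{eq:opt} shows that $l_i^*$ maximizes $l^\top\E_z[y_i^*r^*]$ over the unit ball. Hence $\E_z[y_i^*r^*]=a_il_i^*$.

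Now apply \eqref{eq:opt} to the coefficients $(r,r^*)/\sqrt2$ and the basis with rows $(c_il_i,a_il_i^*)/\sqrt{c_i^2+a_i^2}$, taking a zero row if $c_i=a_i=0$. This gives
\[
\av_i\sqrt{(c_i^2+a_i^2)/2}\le\av_ia_i .
\]
For $a,c\in[-1,1]$ we have $\sqrt{(c^2+a^2)/2}-(c+a)/2\ge(c-a)^2/8$. Indeed, the two terms on the left have squares differing by $(c-a)^2/4$ and sum at most $2$. It follows that $\av_i(a_i-c_i)^2\le4A$.

By \eqref{eq:smooth}, $\Delta_k\ge A+\frac12\E_z|y-y^*|^2$. Moreover
\[
\E_z\xi_i=\E_z\big[(y_i-y_i^*)(r^*-x_il_i^*)\big]+(a_i-c_i)l_i^*,\qquad\norm{r^*-x_il_i^*}_2\le2 .
\]
Therefore $\av_i\norm{\E_z\xi_i}_2^2\le8\E_z|y-y^*|^2+8A\le16\Delta_k$. Adding the variance of the batch mean and using \eqref{eq:ybound},
\begin{equation}\label{eq:xi}
\E_k\av_i\norm{\hE\xi_i}_2^2\le16\Delta_k+4\bar\sigma^2/m .
\end{equation}

\textbf{Step 2: a variational bound for $P_k^{-1}$.}
Put $t_i=\hE[y_ix_i]+\alpha_i$ and $\Lambda=\diag(1-\gamma t_i)\succeq I/2$. Let $u\in\R^p$, and choose any number $v$ for each sample of the batch. Since $-\ip yw^2/\eta\le\eta v^2-2v\ip yw$,
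\begin{align*}
\ip u{P_k^{-1}u}&=\max_w\big\{2\ip uw-\ip w{\Lambda w}-\gamma\hE[\ip yw^2/\eta]\big\}\\
&\le\big\langle u-\gamma\hE[vy],\ \Lambda^{-1}(u-\gamma\hE[vy])\big\rangle+\gamma\hE[\eta v^2].
\end{align*}
Take $u$ to be a column of $U^*$ and $v$ the corresponding entry of $r^*$, and sum over the columns. With $g_i=\hE[y_ir^*]$,
\[
\tr(P_k^{-1}\rho)\le\av_i\frac{\norm{l_i^*-\gamma g_i}_2^2}{1-\gamma t_i}+\gamma\hE\eta .
\]
Because $\norm{l_i^*}_2=1$,
\[
\frac{\norm{l_i^*-\gamma g_i}_2^2}{1-\gamma t_i}
=1+\gamma t_i-2\gamma\,l_i^{*\top}g_i+\frac{\gamma^2\norm{g_i-t_il_i^*}_2^2}{1-\gamma t_i}.
\]
Here $g_i-t_il_i^*=\hE\xi_i-\alpha_il_i^*$, $\av_it_i=\hE b+\av_i\alpha_i$, and $\av_il_i^{*\top}g_i=\hE\ip y{x^*}$. With $\eta=b+\beta$ and $b=\ip yx$, we get
\[
\frac1\gamma\tr(H_k\rho)\ge2\hE\ip y{x^*-x}-\av_i\alpha_i-\hE\beta-4\gamma\av_i\big(\norm{\hE\xi_i}_2^2+\alpha_i^2\big).
\]

\textbf{Step 3: taking expectations.}
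Convexity gives $\E_z\ip y{x^*-x}\ge\Delta_k$. Since $\gamma\le1/100$ and $\alpha_i\le40$, we have $64\gamma\le1$ and $4\gamma\alpha_i^2\le2\alpha_i$. By \eqref{eq:xi},
\[
\frac1\gamma\E_k\tr(H_k\rho)\ge\Delta_k-\E_k\big[3\av_i\alpha_i+\hE\beta\big]-\frac{16\gamma\bar\sigma^2}m .
\]
The expectation on the right is at most $\sqrt{10D_k}$ by Cauchy--Schwarz.
\end{proof}

\subsection{Finalizing the Proof}

\begin{proof}[Proof of Lemma~\ref{lem:grid}]
Put $\Phi(\zeta)=T_K(\zeta)\cdots T_1(\zeta)$ and $\epsilon=1/(4\Gamma K)$. We work in the disc $|\zeta|\le1/2$. There $\Phi$ is holomorphic and invertible, so $\log\norm\Phi$ is continuous and subharmonic. Each $T_k$ has norm at most $2$ on the disc, and at most $1$ on the imaginary axis.

\textbf{Step 1: from points to small discs.}
Let $\zeta$ lie in $\cS$ or on the imaginary axis, and let $|\zeta'-\zeta|\le\epsilon$. The resolvent identity gives $\norm{T_k(\zeta')-T_k(\zeta)}\le4\epsilon$. Expand $\Phi(\zeta')$ in these differences. A term with $j$ differences contains at most $j+1$ products of consecutive $T_k(\zeta)$, each of norm at most $\Gamma$. Hence
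\[
\norm{\Phi(\zeta')}\le\Gamma(1+4\epsilon\Gamma)^K\le e\Gamma .
\]
Define $\varphi(\zeta)=\max\{0,\log(\norm{\Phi(\zeta)}/(e\Gamma))\}$ for $\re\zeta\ge0$, and $\varphi(\zeta)=0$ otherwise. This function vanishes whenever $\re\zeta\le\epsilon$, so it is continuous and subharmonic on the whole disc. It is at most $K$. With $R_j=\frac12e^{-j/J}$, it vanishes within distance $\epsilon$ of every point $R_je^{2\pi\mathrm il/N}$ with $1\le j\le J$, including those outside the right half-plane.

\textbf{Step 2: each circle halves the maximum.}
Let $\varphi_j=\max_{|\zeta|\le R_j}\varphi(\zeta)$. Fix $1\le j\le J$ and put $Q(\zeta)=(\zeta/R_j)^N-1$. If $|Q(\zeta)|\le\epsilon$, then $\zeta=R_je^{2\pi\mathrm il/N}(1+Q(\zeta))^{1/N}$ for some $l$. Since $|(1+t)^{1/N}-1|\le2|t|$ for $|t|\le1/4$, this $\zeta$ is within $\epsilon$ of $R_je^{2\pi\mathrm il/N}$, and so $\varphi(\zeta)=0$.

The function $\omega=\log(|Q|/\epsilon)$ is harmonic on the open set $\{|\zeta|<R_{j-1},\ |Q|>\epsilon\}$. It is zero where $|Q|=\epsilon$. On $|\zeta|=R_{j-1}$ it is at least $\log((e^{N/J}-1)/\epsilon)\ge N/J$. The maximum principle gives $\varphi\le\varphi_{j-1}J\omega/N$ on this set. For $|\zeta|\le R_j$ we have $\omega\le\log(2/\epsilon)\le N/(2J)$. Thus $\varphi_j\le\varphi_{j-1}/2$, and $\varphi_J\le K2^{-J}\le1$.

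\textbf{Step 3: differentiating at zero.}
On the right half-disc of radius $R=R_J=1/(2e)$ we now have $\log\norm\Phi\le2+\log\Gamma$. On its diameter, endpoints included, $\log\norm\Phi\le0$. The function $\frac4\pi\re\arctan(\zeta/R)$ is harmonic and nonnegative on the half-disc, with boundary values $1$ on the open arc and $0$ on the open diameter. By the maximum principle, for $0<t<R$,
\[
\log\norm{\Phi(t)}\le(2+\log\Gamma)\frac{4t}{\pi R}.
\]
Since $\Phi(t)=I+t\sum_kH_k+O(t^2)$, the left side is $t\lambda_{\max}(\sum_kH_k)+O(t^2)$. Let $t\downarrow0$ and use $8e/\pi<7$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Feasibility and the resource bounds follow from Section~\ref{sec:alg}.

\textbf{Step 1: a supermartingale.}
For $1\le k\le d$ put $V_k=\Delta_k+\cE_k+(d-k)/(2d^2)\ge0$. Adding Propositions~\ref{prop:law} and~\ref{prop:descent} gives
\begin{equation}\label{eq:super}
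\E_kV_{k+1}\le V_k-\mu_k\cE_k-D_k/7200 .
\end{equation}
Convexity and \eqref{eq:ybound} give $\psi_z(x^*)\ge\psi_z(0)-1$. Hence $\Delta_1\le1$ and $V_1\le2$. The numbers $v_k=\E V_k$ are nonincreasing. By the maximal inequality for nonnegative supermartingales, the event $\mathcal G=\{\max_kV_k\le2d\}$ has probability at least $1-1/d$.

\textbf{Step 2: bounded products.}
Fix $K\ge24$ with $2K\le d$. All sums below run over $K\le k<2K$. Bernoulli's inequality gives
\[
\prod_{k=K}^{2K-1}(1-\mu_k)^{-1}\le\prod_{k=K}^{2K-1}(1+1/k)^{24}=2^{24}.
\]
Let $K\le j\le k<2K$, $\zeta\in\cS$, and $\Phi=T_k(\zeta)\cdots T_j(\zeta)$. Since $\tilde C_{j,\zeta}\succeq\delta I$, the recursion \eqref{eq:cov} yields $C_{k+1,\zeta}\succeq2^{-24}\delta\,\Phi\Phi^\dagger$. On $\mathcal G$ we have $\tr C_{k+1,\zeta}\le4\gamma pd$, so
\[
\norm\Phi^2\le\Gamma^2:=2^{26}pd^3|\cS| .
\]
Now $|\cS|\le32J^3\le2^{5+2J}$ and $pd\le2^J$, so $(8\Gamma K)^2\le2^{37+7J}\le2^{44J}$. Therefore $2J\log(8\Gamma K)\le32J^2=N$, and Lemma~\ref{lem:grid} applies on $\mathcal G$. Outside $\mathcal G$ we use $\norm{H_k}\le1$. Altogether,
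\begin{equation}\label{eq:regret}
\sum\E\tr(H_k\rho)\le7(2+\log\Gamma)+K/d\le127J .
\end{equation}

\textbf{Step 3: the recursion.}
In this range $\mu_k\ge8/K$. Summing \eqref{eq:super} gives $\sum\E\cE_k\le Kv_K/8$ and $\sum\E D_k\le7200v_K$. The latter implies
\[
\sum\E\sqrt{10D_k}\le\sqrt{72000Kv_K}\le Kv_K/8+144000 .
\]
By Proposition~\ref{prop:compare} and \eqref{eq:regret},
\[
Kv_{2K}\le\sum v_k\le\frac{Kv_K}4+\frac{127J}\gamma+144001+\frac{16K\gamma\bar\sigma^2}m .
\]
So $v_{2K}\le v_K/4+C_1J/(\gamma K)+16\gamma\bar\sigma^2/m$ for an absolute constant $C_1\ge1$. By induction, every power of two $K\le d$ satisfies
\[
v_K\le\frac{4C_1J}{\gamma K}+\frac{22\gamma\bar\sigma^2}m .
\]
The base cases $K\le32$ hold because $v_K\le2$ and $\gamma\le1/100$. Taking the largest such $K$ and substituting $\gamma$,
\[
\E\Delta_d\le v_d\le\frac{8C_1J}{\gamma d}+\frac{22\gamma\bar\sigma^2}m\le C\Big(\frac Jd+\bar\sigma\sqrt{\frac J{md}}\Big).
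\]
Finally, $md\ge\min\{d^2,n/2\}$ and $\bar\sigma\le1$. Multiplying by $\tau\kappa$ proves \eqref{eq:main}.
\end{proof}

\subsection{Proofs of the Corollaries}

\begin{proof}[Proof of Corollary~\ref{cor:stat}]
Use at $L'$ the coefficients that are optimal for $L$. Smoothness of $\phi$ and $\norm r_2\le1$ give
\begin{equation}\label{eq:major}
f(L')\le f(L)+\tr\big(G(L)^\top(L'-L)\big)+\tfrac12\norm{L'-L}_F^2 .
\end{equation}
In particular $G=\nabla f$ wherever $f$ is differentiable, and
\[
f(L_{t+1})\le f(L_t)-\tfrac12\norm{G(L_t)}_F^2+\tfrac12\norm{\hat G_t-G(L_t)}_F^2 .
\]
By \eqref{eq:resid}, the last term has conditional mean at most $\epsilon_t=\E\norm z_2^2/(2m_0t^2)$, and $\sum_t\epsilon_t\le p\tau\kappa/d$. Hence $f(L_t)+\sum_{j\ge t}\epsilon_j$ is a nonnegative supermartingale, and $f(L_t)$ converges almost surely. Also $\sum_t\E\norm{G(L_t)}_F^2<\infty$, so $G(L_t)\to0$ almost surely. Finally, $\E f(L_t)\le\E f(\hat L)+p\tau\kappa/d$, and Fatou's lemma passes this bound to the limit.

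If $L_\infty$ is an accumulation point, then \eqref{eq:major} gives $f(L')\le f(L_\infty)+\frac12\norm{L'-L_\infty}_F^2$ for all $L'$. So $\nabla f(L_\infty)=0$ whenever this gradient exists.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:pen}]
Put $T=\lambda^{-1/2}$ and $g(\tau)=f_\tau^*/p+\lambda\tau^2/2$. Since $0\le\ell/p\le1/2$, we have $\min f^\lambda=\min_{[0,T]}g$, and $f^\lambda(L)\in[0,1]$ whenever $\rn L\le T$. We may therefore assume that $\lambda n\ge1$ and that $n$ exceeds an absolute constant. By \eqref{eq:convex} and the convexity of $\cX$, the function $g$ is convex. It is $3T$-Lipschitz on $[0,T]$, because the relevant gradients of $\phi$ have entries bounded by $1+T$.

Let $q=\lceil3\log n\rceil$ and $n'=\lfloor n/(4q^2)\rfloor$. To query a radius $\tau$, run Algorithm~\ref{alg:main} $q$ times in succession, with $n'$ samples, width $\min\{d,n'\}$, $\kappa=2T$ and $\sigma=1$. Estimate $f^\lambda$ of each output on $n'$ further samples. Keep the basis with the smallest estimate, and call that estimate $\hat g(\tau)$. We make $2q$ queries, which use at most $n$ samples. By Theorem~\ref{thm:main} and the inequalities of Markov and Hoeffding, with probability $1-O(1/n)$ every $\hat g(\tau)$ is within
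\[
\epsilon=\tilde O\big(1/(\lambda d)+1/\sqrt{\lambda n}\big)
\]
of both $g(\tau)$ and the value of $f^\lambda$ at the basis kept.

Perform $q$ steps of ternary search on $[0,T]$. In each step, query the trisection points $t_1<t_2$. Discard the right third if $\hat g(t_1)\le\hat g(t_2)$, and the left third otherwise. Fix a minimizer $\tau^*$ of $g$. If it lies in a discarded right third, convexity gives
\[
g(\tau^*)\ge g(t_2)+\frac{\tau^*-t_2}{t_2-t_1}\big(g(t_2)-g(t_1)\big)\ge g(t_2)-2\epsilon .
\]
The left case is symmetric. If $\tau^*$ is never discarded, some query has value at most $g(\tau^*)+3T^2(2/3)^q\le g(\tau^*)+3/(\lambda n)$. In either case the basis with the smallest estimate overall has error $O(\epsilon+1/(\lambda n))$. The failure event adds $O(1/n)$.
\end{proof}

\subsection{Proof of the Lower Bounds}

We use two standard facts. First, a $p\times k$ matrix $S$ of independent uniform signs with $k\le p$ has $\E\norm S\le C_0\sqrt p$ for an absolute constant $C_0\ge1$ \cite[Section 4.4]{Ver18}. Second, if $s$ is uniform on $\{\pm1\}^p$ and $A\subseteq\{\pm1\}^p$ is nonempty, Talagrand's convex distance inequality \cite{Tal95} gives
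\begin{equation}\label{eq:tal}
\Pr(s\in A)\,\Pr\big(\dist(s,\operatorname{conv}A)\ge t\big)\le e^{-t^2/16},
\end{equation}
where $\dist$ is Euclidean distance.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
\textbf{Width.}
Let $k$ be a power of two in $[2d,4d)$. Form $S\in\R^{p\times k}$ by stacking $\lfloor p/k\rfloor$ Hadamard matrices and padding with zero rows. Let $z$ be uniform on the columns of $\tau S/\sqrt k$. This matrix is itself a feasible basis, so $f^*_\tau=0$. Its columns are orthogonal, with a common squared length of at least $\tau^2p/(2k)$. Their squared distances to any $d$-dimensional subspace therefore sum to at least $(k-d)\tau^2p/(2k)\ge\tau^2p/4$. Hence $f(L)\ge\tau^2p/(8k)\ge\tau^2p/(32d)$.

\textbf{Samples.}
Let $k=\lceil64C_0^2\rceil n$ and $p\ge64k$. Draw a random sign matrix $S\in\R^{p\times k}$, and let $z$ be uniform on its columns $s_j$. The feasible basis $\tau S/\sqrt k$ shows that
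\[
f^*_\tau\le\frac p2\Big(1-\frac\tau{\sqrt k}\Big)^2\le\frac p2-\frac{p\tau}{2\sqrt k}.
\]
For every $L$ we have $\ell(s_j,L)\ge p/2-\norm{L^\top s_j}_2$. Also $\norm{\hat L}_F\le\tau\sqrt p$. Condition on the indices of the sampled columns. A column that was not sampled is independent of $\hat L$, so $\E\norm{\hat L^\top s_j}_2\le\tau\sqrt p$. Over the at most $n$ sampled columns, the sum of $\norm{\hat L^\top s_j}_2$ is at most $\sqrt n\norm{\hat L}_F\norm S$. The expected error, averaged over $S$, is thus at least
\[
\frac\tau{2\sqrt k}-\frac{C_0\tau\sqrt n}k-\frac\tau{\sqrt p}\ge\frac\tau{4\sqrt k}.
\]

\textbf{Memory.}
Draw a random sign matrix $S\in\R^{p\times k}$ and let $z$ be uniform on the columns of $\tau S/\sqrt k$, so that $f_\tau^*=0$. Fix $L$ with $\rn L\le\tau$, and put
\[
\mathcal K=\{\sqrt k\,Lr/\tau:\norm r_2\le1\},\qquad A=\{s\in\{\pm1\}^p:\dist(s,\mathcal K)\le\sqrt p/2\}.
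\]
With probability at least $1/2$, a uniform sign vector satisfies $\norm{L^\top s}_2\le2\tau\sqrt p$. In that case, for $p\ge100k$,
\[
\dist(s,\mathcal K)^2\ge p-\frac{2\sqrt k}\tau\norm{L^\top s}_2\ge p-4\sqrt{kp}\ge\frac{9p}{16}.
\]
Since $\mathcal K$ is convex, such an $s$ is at distance at least $\sqrt p/4$ from $\operatorname{conv}A$. So \eqref{eq:tal} gives $\Pr(s\in A)\le2e^{-p/256}$.

Now $f(L)=\frac{\tau^2}{2k^2}\sum_j\dist(s_j,\mathcal K)^2$. If $L$ has error at most $\tau^2/(16k)$, then at least half of the columns of $S$ lie in $A$. For $p\ge Ck$ this has probability at most $2^k(2e^{-p/256})^{k/2}\le e^{-pk/1024}$.

For each seed the algorithm has at most $2^B$ possible outputs. By Markov's inequality, its error is at most $\tau^2/(16k)$ with probability at least $1/2$. Hence $1/2\le2^Be^{-pk/1024}$, which gives $B\ge cpk$.
\end{proof}

\end{document}
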